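\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\given{{\hskip1pt|\hskip1pt}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{How many models have to take part in a decision after learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax deviation strategy decides by a weighted sum of $m$ models.
We find, up to absolute constants, the largest possible price of keeping only $k\le m/2$ models
chosen from a learning sample of length $n$, and we find exact limits of this price for short and for long samples.
\end{abstract}

\section{Introduction}
A learning sample can be used either to select a model of the recognized object or to assign weights to the models.
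Schlesinger and Vodolazskiy \cite{SV15,SV17} showed that selection may give a strategy that can be improved on every model at once.
They concluded that all models have to participate in the decision, and proposed minimax deviation strategies as a way to weight them.
A natural improvement would be to let the sample select a few models and to weight only those.
Two examples show that this may be expensive.

\begin{example}\label{ex1}
An object has states $y\in\{1,2\}$, signals $x\in\{0,1,\dots,m\}$ and models $\theta\in\{1,\dots,m\}$.
With probability $\delta$ it generates the pair $(x,y)=(\theta,1)$.
With a very small probability $\eta$ the state is $2$ and the signal is uniform on $\{1,\dots,m\}$.
Otherwise the pair is $(0,1)$. The constant decision $y=1$ errs with probability $\eta$.

A weighted sum that omits the true model $\theta$ assigns the signal $\theta$ to the second state.
With probability $(1-\delta)^n$ a sample of length $n$ does not contain the pair $(\theta,1)$ and says nothing about the model.
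So, however $k$ models are selected and weighted, the probability of error on some model is at least $\delta(1-\delta)^n(1-k/m)$.
For $n=2$ and $\delta=1/3$, discarding half of the models raises the error from $\eta$ to at least $2/27$.
\end{example}

\begin{example}\label{ex2}
Let the models be the polynomials of degree at most $n$ over a field $\mathbb F$ with $N>n$ elements, so that $m=N^{n+1}$.
In the first state the signal is a uniform point on the graph of the true polynomial.
In the second state, which has a small probability $\eta$, it is a uniform point of $\mathbb F^2$.
Again the constant decision errs with probability $\eta$.

A weighted sum of $k$ models assigns every point outside their graphs to the second state.
If the true polynomial is drawn uniformly, its value at a new abscissa is still uniform after $n$ observations.
Hence the probability of error on some model is at least $(1-\eta)(1-n/N)(1-k/N)$.
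When $n$ and $k$ are much less than $m^{1/(n+1)}$, almost every decision is wrong.
\end{example}

Are these the worst cases? How does the price of discarding models fall when the sample becomes longer?
Let $\Delta(m,n,k)$ be the largest increase of the minimax deviation that the restriction to $k$ models can cause.
We prove that for all $n\ge1$ and $k\le m/2$, up to absolute constant factors,
$$
\Delta(m,n,k)\asymp\min\Big\{1,\ \frac1n+\frac{r}{\ln(1+\sqrt{kr})}\Big\},\qquad r=\frac{\ln(m/k)}{n}.
$$
The upper bound holds for all signal sets, state sets and losses in $[0,1]$.
The lower bound needs only two states and the probability of error as the risk.
We then show that both examples are extremal for short samples, and compute exact limits of $\Delta$ for long ones.

For $k=1$ the order $\sqrt{(\ln m)/n}$ is familiar from the comparison of selection with aggregation \cite{JRT}.
Averaging over a small set of models chosen from data is an established practice \cite{MR}.
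For least squares, Cui and Yang \cite{CY} show that $\lceil1/\varepsilon\rceil$ candidates come within a factor $1+\varepsilon$ of an averaging oracle.
The closest negative result is due to Asilis, H{\o}gsgaard and Velegkas \cite{AHV}.
Extending \cite{DS}, they give a learnable multiclass problem that no aggregation of finitely many proper learners solves.
Our lower bounds share their idea that a few members of a class say nothing useful about most test points.
We know of no earlier matching bounds that involve $m$, $n$ and $k$ together.

Several tools are borrowed. Replacing a mixture with a random sample of its components is Maurey's method \cite{Pisier}.
Truncating the likelihood ratio in its analysis comes from channel resolvability \cite{HV,Hayashi}.
Averaging over initial segments of a sample is the progressive mixture device, see \cite{YB}.
The lower bounds use the standard converse arguments for list decoding.
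A direct use of these tools gives upper bounds in terms of $\ln m$.
To reach the correct quantity $\ln(m/k)$ we keep a list of models unchanged and count only the information
that is gained while the true model is outside the list.

\section{Basic definitions}
We use the setting of \cite{SV17} with supervised samples. All sets are finite and $n\ge1$.

\begin{definition}
An object consists of a set $X$ of signals, a set $Y$ of states, a set $\Theta$ of $m$ models,
a probability distribution $p_\theta$ on $V=X\times Y$ for each $\theta\in\Theta$, and a loss function $\omega:Y\times Y\to[0,1]$.
\end{definition}

A rule is a function $h:X\to Y$. Its loss on a distribution $p$ is
$$\ell(h,p)=\sum_{x,y}p(x,y)\,\omega(y,h(x)).$$
We write $\|f\|=\sum_{v\in V}|f(v)|$, so that $|\ell(h,p)-\ell(h,p')|\le\frac12\|p-p'\|$,
and $\KL(p\|p')=\sum_v p(v)\ln(p(v)/p'(v))$.

A learning sample $z=(v_1,\dots,v_n)\in V^n$ has probability $p^n_\theta(z)=\prod_i p_\theta(v_i)$.
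The symbol $\E_\theta$ denotes expectation under the model $\theta$.
A strategy $q$ specifies the probability $q(y'\given x,z)$ of each decision $y'$, and $Q$ is the set of all strategies.
The risk and the deviation of a strategy are
$$
R(q,\theta)=\sum_{z,x,y,y'}p_\theta^n(z)\,p_\theta(x,y)\,q(y'\given x,z)\,\omega(y,y'),
$$
$$
D(q)=\max_{\theta\in\Theta}\big[R(q,\theta)-\min_h\ell(h,p_\theta)\big].
$$
A minimax deviation strategy minimizes $D$ over $Q$.
Let $T$ be the set of weight functions, that is, of probability distributions on $\Theta$.
For $w\in T$ put $p_w=\sum_\theta w(\theta)p_\theta$.

\begin{definition}
Let $1\le k\le m$. A rule is called a $k$-model rule if it minimizes $\ell(\cdot,p_w)$ for some $w\in T$ with at most $k$ non-zero values.
A strategy is called a $k$-model strategy if it draws a $k$-model rule from a distribution that depends on $z$,
and applies this rule to the current signal. The set of such strategies is denoted $Q_k$.
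\end{definition}

The models, their weights and the resolution of ties may depend on the sample in any way.
Substituting an estimate of the model for its true value, as maximum likelihood learning does, gives a $1$-model strategy.
There are finitely many rules, so $Q_k$ is a convex polytope.

\begin{definition}
The price of the restriction to $k$ models is
$$\Delta(m,n,k)=\sup\Big[\min_{q\in Q_k}D(q)-\min_{q\in Q}D(q)\Big],$$
where the supremum is over all objects with $m$ models.
The supremum over objects with two states and $\omega(y,y')=\mathbf 1\{y\ne y'\}$ is denoted $\Delta_2(m,n,k)$.
\end{definition}

Clearly $0\le\Delta_2\le\Delta\le1$, and neither quantity increases with $k$.
Our upper bounds hold in a stronger form that does not refer to the deviation.

\begin{definition}
For given $m,n,k$, a number $\varepsilon$ is called sufficient if for every object with $m$ models and every $q\in Q$ there is $q'\in Q_k$ with
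$$R(q',\theta)\le R(q,\theta)+\varepsilon\quad\text{for all }\theta\in\Theta.$$
\end{definition}

If $\varepsilon$ is sufficient then $\Delta(m,n,k)\le\varepsilon$.

\section{Bayesian and $k$-model strategies.}
For $\tau\in T$ let the model be drawn from $\tau$ and the sample from $p_\theta^n$.
The posterior weights are denoted $\tau_z(\theta)\propto\tau(\theta)p^n_\theta(z)$.
It is enough to imitate these weights on average.

\begin{theorem}\label{transfer}
Suppose that for every object with $m$ models and every $\tau\in T$ one can draw, given $z$,
a weight function $w$ with at most $k$ non-zero values so that
$$\E[w\given z]=\tau_z,\qquad \tfrac12\,\E\|p_w-p_{\tau_z}\|\le\varepsilon.$$
Then $\varepsilon$ is sufficient.
\end{theorem}
\begin{proof}
Let $h_w$ be a rule that minimizes $\ell(\cdot,p_w)$. Then
$$
\ell(h_w,p_{\tau_z})\le\ell(h_w,p_w)+\tfrac12\|p_w-p_{\tau_z}\|\le\ell(h_{\tau_z},p_w)+\tfrac12\|p_w-p_{\tau_z}\|.
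$$
The expectation of the left side is the $\tau$-weighted risk of a $k$-model strategy.
Since $\E[w\given z]=\tau_z$,
$$\E\,\ell(h_{\tau_z},p_w)=\E\,\ell(h_{\tau_z},p_{\tau_z})=\min_{q\in Q}\sum_\theta\tau(\theta)R(q,\theta).$$
Consequently, for every $q\in Q$,
$$\max_{\tau\in T}\min_{q'\in Q_k}\sum_\theta\tau(\theta)\big[R(q',\theta)-R(q,\theta)\big]\le\varepsilon.$$
The sum is affine in each of $\tau$ and $q'$, and both sets are polytopes.
By the minimax theorem the maximum and the minimum can be exchanged.
\end{proof}

In particular $\Delta(m,n,m)=0$.
For $k<m$ we keep the posterior weights on a list of models and replace the other models with a random sample.
The error depends on how well the true distribution can be estimated when the list misses it.

\begin{theorem}\label{list}
Let $s\in\{1,\dots,k\}$ and $L\ge1$. Suppose that for every object with $m$ models a list $A\subset\Theta$, $|A|\le k-s$,
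and a distribution $\rho$ on $V$ are given as functions of $z$ and of an independent auxiliary random variable. Put
$$
b_\theta=\sum_{v:\,p_\theta(v)>L\rho(v)}p_\theta(v),\qquad
c_\theta=\sum_{v:\,p_\theta(v)\le L\rho(v)}\frac{(p_\theta(v)-\rho(v))^2}{\rho(v)},
$$
where $0/0=0$. If for all $\theta$
$$\E_\theta\big[\mathbf 1\{\theta\notin A\}\,b_\theta\big]\le B,\qquad \E_\theta\big[\mathbf 1\{\theta\notin A\}\,c_\theta\big]\le C,$$
then $B+\frac12\sqrt{C/s}$ is sufficient. The second condition always holds with $C=2L$.
\end{theorem}
\begin{proof}
Fix $\tau$, $z$, $A$ and $\rho$, and let $W=\sum_{\theta\notin A}\tau_z(\theta)$. If $W=0$ take $w=\tau_z$.
Otherwise draw $\theta_1,\dots,\theta_s$ independently from $\tau_z$ conditioned on $\Theta\setminus A$.
Let $w$ coincide with $\tau_z$ on $A$ and give the weight $W/s$ to each draw.
Then $w$ has at most $k$ non-zero values and its mean is $\tau_z$.

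Write $p_\theta-\rho=f_\theta+g_\theta$, where $f_\theta$ is the restriction of $p_\theta-\rho$ to the set $\{p_\theta>L\rho\}$.
Then $\|f_\theta\|\le b_\theta$, the function $g_\theta$ vanishes where $\rho$ does, and $\sum_v g_\theta^2/\rho=c_\theta$.
We have $p_w-p_{\tau_z}=f+g$ with
$$f=\frac Ws\sum_{j=1}^s(f_{\theta_j}-\E f_{\theta_j}),\qquad g=\frac Ws\sum_{j=1}^s(g_{\theta_j}-\E g_{\theta_j}).$$
The triangle inequality gives $\E\|f\|\le2\sum_{\theta\notin A}\tau_z(\theta)b_\theta$.
The Cauchy--Schwarz inequality and the independence of the draws give
$$
(\E\|g\|)^2\le\sum_v\frac{\E\,g(v)^2}{\rho(v)}\le\frac{W^2}{s}\,\E\,c_{\theta_1}\le\frac1s\sum_{\theta\notin A}\tau_z(\theta)c_\theta.
$$
Now average over $z$ and the auxiliary variable.
The mean of $\sum_{\theta\notin A}\tau_z(\theta)b_\theta$ equals $\sum_\theta\tau(\theta)\E_\theta[\mathbf 1\{\theta\notin A\}b_\theta]\le B$,
and similarly for $c_\theta$. Jensen's inequality and Theorem \ref{transfer} prove the first statement.
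The second follows from $(p_\theta-\rho)^2/\rho\le Lp_\theta+\rho$ on the set $\{p_\theta\le L\rho\}$.
\end{proof}

The list and the estimate do not depend on $\tau$, and we build them from uniform weights.
For the analysis, extend the sample with one more element $v_{n+1}$. Put
\begin{equation}\label{update}
\pi_0(\theta)=\frac1m,\qquad \rho_t=p_{\pi_t},\qquad
\pi_{t+1}(\theta)=\pi_t(\theta)\frac{p_\theta(v_{t+1})}{\rho_t(v_{t+1})},\qquad t=0,\dots,n.
\end{equation}
Under each model $\theta$ these quantities are defined and $\pi_t(\theta)>0$ with probability one.
For $t\le n$ both $\pi_t$ and $\rho_t$ are functions of $z$.

\begin{theorem}\label{upper}
For every $L\ge6$ the number
\begin{equation}\label{upperEq}
\frac{K}{\ln(L/(2e))}+\sqrt{\frac{3LK}{2k}},\qquad\text{where}\quad K=\frac{\ln(1+2Lm/k)}{n+1},
\end{equation}
is sufficient.
\end{theorem}
\begin{proof}
Draw $t$ uniformly from $\{0,\dots,n\}$ and take
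$$A=\{\theta:\pi_t(\theta)>2/k\},\qquad\rho=\rho_t,\qquad s=\lceil k/2\rceil.$$
Since $|A|<k/2$, we have $|A|\le k-s$. Fix the true model $\theta$, write $p=p_\theta$, and define
$$
\lambda_t=\frac{2L}{k\,\pi_t(\theta)},\qquad F(\lambda,\rho)=\KL\Big(p\,\Big\|\,\frac{p+\lambda\rho}{1+\lambda}\Big).
$$
The condition $\theta\notin A$ is equivalent to $\lambda_t\ge L$.
The function $a\mapsto\KL(p\|(1-a)p+a\rho)$ is convex and non-negative on $[0,1)$ and vanishes at zero.
Hence $F$ is non-negative and does not decrease in $\lambda$.
By (\ref{update}), $\lambda_{t+1}=\lambda_t\rho_t(v_{t+1})/p(v_{t+1})$, so that for each fixed $t$
$$
\E_\theta\big[\ln(1+\lambda_t)-\ln(1+\lambda_{t+1})\,\big|\,v_1,\dots,v_t\big]=F(\lambda_t,\rho_t).
$$
Summation over $t$ gives
\begin{equation}\label{budget}
\E_\theta\big[\mathbf 1\{\theta\notin A\}F(L,\rho)\big]\le\frac1{n+1}\sum_{t=0}^n\E_\theta F(\lambda_t,\rho_t)\le\frac{\ln(1+\lambda_0)}{n+1}=K.
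\end{equation}

Put $\nu=(p+L\rho)/(1+L)$ and $\kappa=p\ln(p/\nu)-p+\nu$. Then $\kappa\ge0$ and $F(L,\rho)=\sum_v\kappa(v)$.
At a point where $p>L\rho$ we have $\nu<2p/L$, and so $\kappa\ge p\ln(L/(2e))$.
At a point where $p\le L\rho$ and $\rho>0$ we have $\max\{p,\nu\}\le L\rho$.
The second derivative of $u\ln u$ is $1/u$, so Taylor's formula gives
$$
\kappa\ge\frac{(p-\nu)^2}{2L\rho}=\Big(\frac L{1+L}\Big)^2\frac{(p-\rho)^2}{2L\rho}\ge\frac{(p-\rho)^2}{3L\rho}.
$$
Thus $b_\theta\le F(L,\rho)/\ln(L/(2e))$ and $c_\theta\le3LF(L,\rho)$.
By (\ref{budget}), Theorem \ref{list} applies with $B=K/\ln(L/(2e))$ and $C=3LK$.
\end{proof}

\section{A gap between $k$-model and minimax deviation strategies.}
One family of objects with two states shows that Theorem \ref{upper} cannot be improved by more than a constant factor when $k\le m/2$.

We start with a remark on lists. Let $\theta$ be uniform on $\Theta$, and let a set $S$ of $k$ models be chosen from the sample, possibly at random.
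If the sample had a distribution $\mu^n$ that does not depend on $\theta$, the event $\theta\in S$ would have probability $k/m$.
Hence for every $\Gamma>0$ its true probability $P$ satisfies
\begin{equation}\label{converse}
P\le\max_\theta\,p_\theta^n\{z:\ p_\theta^n(z)>\Gamma\mu^n(z)\}+\Gamma\,\frac km .
\end{equation}

\begin{theorem}\label{lower}
Let $\alpha,\delta\in(0,1)$. The inequality
$$\Delta_2(m,n,k)\ge\delta(1-\alpha)^k\gamma$$
holds for each of the following values of $\gamma$:
\begin{enumerate}
\item[(a)] $\gamma=(1-\delta)^n(1-k/m)$;
\item[(b)] $\gamma=1-\Pr\{N>J\}-(5/\alpha)^Jk/m$, where $J\ge0$ is arbitrary and $N$ is binomial with parameters $n$ and $\min\{1,\alpha+\delta\}$;
\item[(c)] $\gamma=1/10$, provided that $k\le m/2$, $\delta\le1/2$ and
$n\delta\ln(1+8\delta/\alpha)\le0.4\ln(m/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Theta=\{1,\dots,m\}$, $X=\{0,1\}^m$, $Y=\{1,2\}$ and $0<\eta\le1/2$.
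Under a distribution $\mu$ let $x_1,\dots,x_m,y$ be independent, with $\mu\{x_i=1\}=\alpha$ and $\mu\{y=1\}=(1-\eta)/2$.
The set $V_\theta=\{x_\theta=1,\ y=1\}$ has probability $\beta=\alpha(1-\eta)/2\in[\alpha/4,\alpha/2]$. Define
$$p_\theta=(1-\delta)\mu+\delta\,\mu(\,\cdot\given V_\theta).$$
Let $h^1$ be the constant rule $h^1(x)=1$, let $q^1$ be the strategy that always uses it, and let $\mu_X$ be the distribution of $x$ under $\mu$.
Then
\begin{equation}\label{difference}
p_\theta(x,1)-p_\theta(x,2)=\mu_X(x)\Big[\frac{\delta x_\theta}{\alpha}-(1-\delta)\eta\Big],
\end{equation}
and $\ell(h,p_\theta)-\ell(h^1,p_\theta)$ is the sum of (\ref{difference}) over all $x$ with $h(x)=2$.
This sum is at least $-\eta$ for every $h$, so $D(q^1)\le\eta$.

To each $k$-model rule $h$ attach a set $S$ of exactly $k$ models that contains the support of a weight function $w$ for which $h$ is optimal.
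If $x_i=0$ for all $i\in S$, then $p_w(x,1)<p_w(x,2)$ by (\ref{difference}), and so $h(x)=2$. Therefore
$$\ell(h,p_\theta)-\ell(h^1,p_\theta)\ge\delta(1-\alpha)^k\,\mathbf 1\{\theta\notin S\}-\eta.$$
A strategy $q\in Q_k$ thus defines a random list $S$. With $P=\Pr\{\theta\in S\}$ for uniform $\theta$,
\begin{equation}\label{average}
D(q)\ge\frac1m\sum_\theta\big[R(q,\theta)-R(q^1,\theta)\big]\ge\delta(1-\alpha)^k(1-P)-\eta.
\end{equation}
We show that $1-P\ge\gamma$ in each case. The theorem then follows as $\eta\to0$.

(a) Use the inequality $p_\theta^n\ge(1-\delta)^n\mu^n$.

(b) The ratio $p_\theta/\mu$ is at most $5/\alpha$ on $V_\theta$ and at most $1$ elsewhere, and $p_\theta(V_\theta)\le\alpha+\delta$.
Apply (\ref{converse}) with $\Gamma=(5/\alpha)^J$.

(c) We have
\begin{align*}
\KL(p_\theta\|\mu)&\le\KL(p_\theta\|\mu)+\KL(\mu\|p_\theta)\\
&=\delta(1-\beta)\ln\Big(1+\frac{\delta}{\beta(1-\delta)}\Big)\le\delta\ln\Big(1+\frac{8\delta}\alpha\Big).
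\end{align*}
Let $H$ be the binary entropy in natural units.
The data processing inequality, applied to the event $\theta\in S$, gives
$$P\ln(m/k)-H(P)\le n\delta\ln(1+8\delta/\alpha)\le0.4\ln(m/k).$$
If $P\ge0.9$, then $H(P)\le H(0.9)<0.47\ln2\le0.47\ln(m/k)$, and this inequality fails. So $P<0.9$.
\end{proof}

\begin{theorem}\label{main}
Let $1\le k\le m/2$ and
$$r=\frac{\ln(m/k)}n,\qquad\Phi=\min\Big\{1,\ \frac1n+\frac r{\ln(1+\sqrt{kr})}\Big\}.$$
Then $23\,\Phi$ is sufficient, and
$$\frac{\Phi}{328}\le\Delta_2(m,n,k)\le\Delta(m,n,k)\le23\,\Phi.$$
\end{theorem}
\begin{proof}
Put $\sigma=\sqrt{kr}$ and $a=\ln(1+\sigma)$.

For the upper bound take $L=15(1+\sigma)$ in Theorem \ref{upper}. Then $\ln(L/(2e))\ge1+a$.
Since $1+2Lm/k\le31(1+\sigma)m/k$ and $1/n\le r/\ln2\le1.5r$,
$$K\le r+\frac{4+a}n\le7r(1+a).$$
So the first term of (\ref{upperEq}) is at most $r/a+4/n$. Further,
$$\frac{\sigma^2}{1+\sigma}=2\cosh a-2\ge a^2\Big(1+\frac{a^2}{12}\Big)\ge\frac{a^2(1+a)}3.$$
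As $r/k=r^2/\sigma^2$, the square of the second term is at most
$$\frac32\cdot15\cdot7\cdot\frac{(1+\sigma)(1+a)r^2}{\sigma^2}\le472.5\,\frac{r^2}{a^2}\le\Big(\frac{22r}a\Big)^2.$$
Thus $23r/a+4/n$ is sufficient. The number $1$ is always sufficient, and hence so is $23\,\Phi$.

For the lower bound take $\alpha=1/(2k)$ and $\delta=\frac1{16}\min\{1,r/a\}$ in Theorem \ref{lower}.
Since $a\ge\sigma/(1+\sigma)$,
$$1+8\delta/\alpha=1+16k\delta\le1+\sigma^2/a\le(1+\sigma)^2.$$
Hence $\delta\ln(1+8\delta/\alpha)\le2a\delta\le r/8$, and case (c) applies. With $(1-\alpha)^k\ge1/2$ it gives
$$\Delta_2\ge\frac1{320}\min\{1,r/a\}.$$
Case (a) with $\delta=1/(n+1)$ and $\alpha\to0$ gives, for every $k\le m$,
\begin{equation}\label{missing}
\Delta_2(m,n,k)\ge\Big(1-\frac km\Big)\frac{n^n}{(n+1)^{n+1}}.
\end{equation}
For $k\le m/2$ the right side is at least $1/(8n)$. Therefore $\Phi\le\min\{1,r/a\}+1/n\le328\,\Delta_2$.
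\end{proof}

The theorem separates two ranges. While $kr\le1$, the price has the order
$$\sqrt{\frac{\ln(m/k)}{nk}},$$
so that, apart from the logarithm, doubling the number of models is as useful as doubling the sample.
When $kr\ge2$ the order is $\min\{1,\ 1/n+r/\ln(kr)\}$, and further models help only through logarithms.

The construction also measures how improper maximum likelihood learning can be.
With ties resolved uniformly, its risk on the object of Theorem \ref{lower} is the same for all models by symmetry.
By (\ref{average}) it loses an amount of order $\min\{1,\sqrt{(\ln m)/n}\}$ \emph{on every model}
to a strategy that reads neither the sample nor the signal.

\section{Short learning samples.}
Let now the sample length be fixed.
The next theorem shows that the threshold $m^{1/(n+1)}$ of Example \ref{ex2} is exact,
and that Example \ref{ex1} gives the exact limit of the price once $k$ is much greater than $\sqrt m$.

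\begin{theorem}\label{short}
Let $n$ be fixed, $m\to\infty$ and $k=k(m)\le m$. The following statements hold for $\Delta=\Delta(m,n,k)$ and also for $\Delta_2$.
\begin{enumerate}
\item If $k^{n+1}/m\to0$, then $\Delta\to1$.
\item If $k^{j+1}/m\to\infty$ for some $j\in\{1,\dots,n\}$, then $\limsup\Delta\le j/(n+1)$.
\item If $k^2/m\to\infty$, then
$$\Delta=\Big(1-\frac km\Big)\frac{n^n}{(n+1)^{n+1}}+o(1).$$
\end{enumerate}
\end{theorem}
\begin{proof}
Proof of statement 1. Put $G=(m/k^{n+1})^{1/(2n)}\to\infty$ and apply Theorem \ref{lower}(b) with $\alpha=1/(Gk)$ and $J=n$. It gives
$$\Delta_2\ge\delta\,(1-1/G)\big(1-(5/G)^n\big)$$
for all large $m$ and every $\delta<1$.

\medskip\noindent
Proof of statement 2. Put $G=(k^{j+1}/m)^{1/(n+1)}\to\infty$ and $L=k/G$.
Since $G^{n+1}\le k^j$, we have $L\ge1$.
Apply Theorem \ref{list} with $A=\emptyset$, $s=k$ and $\rho=\rho_t$, where $t$ is uniform on $\{0,\dots,n\}$.

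Fix $\theta$ and let $\xi_t=p_\theta(v_{t+1})/\rho_t(v_{t+1})$.
Then $\E_\theta b_\theta$ is the expected fraction of the numbers $\xi_0,\dots,\xi_n$ that exceed $L$.
By (\ref{update}), their product is $m\pi_{n+1}(\theta)\le m$.
Each event $\xi_t<1/G$ has probability at most $1/G$, because $\E_\theta[1/\xi_t]\le1$.
If none of these events occurs, then at most $j$ of the numbers exceed $L$,
for otherwise their product would exceed $L^{j+1}G^{-(n-j)}=m$.
So one can take $B=j/(n+1)+(n+1)/G$. With $C=2L$ we have $C/s=2/G\to0$.

\medskip\noindent
Proof of statement 3. The lower bound is (\ref{missing}). For the upper bound take
$$\rho=\rho_0,\qquad L=\sqrt m,\qquad s=\lceil(k\sqrt m)^{1/2}\rceil,\qquad k'=k-s-\lceil n\sqrt m\rceil.$$
Then $L/s\to0$ and $k'/k\to1$. Say that $v$ points to $\theta$ if $p_\theta(v)>L\rho_0(v)$.
Since $\sum_\theta p_\theta(v)=m\rho_0(v)$, each $v$ points to at most $\sqrt m$ models.
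Let $A$ consist of all models that the sample elements point to, together with an independent uniformly chosen set of $k'$ models.
Then $|A|\le k-s$.
The number $b_\theta$ is not random. It is the probability that one sample element points to the true model $\theta$. Therefore
$$
\E_\theta\big[\mathbf 1\{\theta\notin A\}b_\theta\big]=\Big(1-\frac{k'}m\Big)(1-b_\theta)^nb_\theta
\le\Big(1-\frac{k'}m\Big)\frac{n^n}{(n+1)^{n+1}}.
$$
Theorem \ref{list} with $C=2L$ completes the proof.
\end{proof}

For a sample of two elements the price tends to $1$ when $k\ll m^{1/3}$ and is asymptotically at most $2/3$ when $k\gg m^{1/3}$.
It tends to $4/27$ throughout the range $\sqrt m\ll k\ll m$, and it tends to zero only if $k/m\to1$.

\section{Long learning samples.}
If the sample is long, but short in comparison with $\ln m$, the necessary number of models is a power of $m$ whose exponent can be found.

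\begin{theorem}\label{exponent}
Let $0<\varepsilon<1$ be fixed, $n\to\infty$ and $(\ln m)/n\to\infty$.
For $k=\lceil m^{1/(\varepsilon n)}\rceil$ both $\Delta(m,n,k)$ and $\Delta_2(m,n,k)$ tend to $\varepsilon$.
Consequently, the least number of models for which the price does not exceed $\varepsilon$ is
$$m^{(1+o(1))/(\varepsilon n)}.$$
\end{theorem}
\begin{proof}
We have $k\to\infty$ and $\ln m=(\varepsilon+o(1))\,n\ln k$.
Take $L=k/\ln^2k$ in Theorem \ref{upper}. Then $K\le(\varepsilon+o(1))\ln k$.
The first term of (\ref{upperEq}) is at most $\varepsilon+o(1)$ and the second tends to zero.

Now fix $0<\delta<\delta'<\varepsilon$ and apply Theorem \ref{lower}(b) with $\alpha=1/(k\ln k)$ and $J=\delta'n$.
Then $(1-\alpha)^k\to1$, and $\Pr\{N>J\}\to0$ by Chebyshev's inequality. Also
$$\ln\big[(5/\alpha)^Jk/m\big]=(\delta'-\varepsilon+o(1))\,n\ln k\to-\infty.$$
So $\liminf\Delta_2\ge\delta$ for every $\delta<\varepsilon$.
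The last statement follows from the first, applied to numbers slightly less and slightly greater than $\varepsilon$, and from monotonicity in $k$.
\end{proof}

When $n$ is proportional to $\ln m$, the price has an exact limit for each fixed $k$.

\begin{definition}
Consider random pairs $(U,\xi)$ with finitely many values such that $\xi\ge0$ and $\E[\xi\given U]=1$.
Given $U$, let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, and let $\bar\xi$ be their average. Put
$$\Psi_k(r)=\sup\big\{\tfrac12\E|\bar\xi-1|\ :\ \E\,\xi\ln\xi\le r\big\}.$$
\end{definition}

Two such pairs can be mixed, with the index of the chosen pair included in $U$.
So the non-decreasing function $\Psi_k$ is concave, and hence continuous for $r>0$.

\begin{theorem}\label{limit}
For all $m,n,k$ the number $\Psi_k\big(\frac{\ln m}{n+1}\big)$ is sufficient.
If $k$ is fixed, $n\to\infty$ and $(\ln m)/n\to r\in(0,\infty)$, then
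$$\Delta(m,n,k)\to\Psi_k(r).$$
\end{theorem}
\begin{proof}
Fix $\tau$. Given $z$, draw $\theta_1,\dots,\theta_k$ from $\tau_z$ and $v$ from $p_{\tau_z}$, all independently.
Let $w$ give the weight $1/k$ to each draw, and put $U=(z,v)$ and $\xi_j=p_{\theta_j}(v)/p_{\tau_z}(v)$. Then
$$\E[\xi_j\given U]=1,\qquad\E|\bar\xi-1|=\E\|p_w-p_{\tau_z}\|,\qquad\E\,\xi_j\ln\xi_j=I_n,$$
where $I_t$ is the conditional mutual information of $\theta$ and $v_{t+1}$ given $v_1,\dots,v_t$.
In terms of conditional entropies, $I_t=H(v_{t+1}\given v_1,\dots,v_t)-H(v_1\given\theta)$.
By exchangeability this does not increase with $t$, and $I_0+\dots+I_n\le\ln m$ by the chain rule.
Hence $I_n\le(\ln m)/(n+1)$, and Theorem \ref{transfer} gives the first statement.
By continuity, $\limsup\Delta\le\Psi_k(r)$.

For the opposite inequality fix a pair with $I=\E\,\xi\ln\xi<r$ and $d=\frac12\E|\bar\xi-1|>0$.
Put $g=\Pr\{\bar\xi<1\}$ and let $0<\eta<d$.
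Consider an object with a single signal value and $\Theta=\{1,\dots,m\}$.
Its states are the values of $y=(U,\xi_1,\dots,\xi_m)$, where the $\xi_i$ are independent copies of $\xi$ given $U$.
Let $\mu$ be the distribution of this vector, and let $p_\theta(y)=\xi_\theta\,\mu(y)$.
Add states of zero probability that serve as decisions: a state $y_0$, and a state $y_S$ for each set $S$ of $k$ models.
For the original states $y$ put
$$\omega(y,y_S)=\mathbf 1\Big\{\frac1k\sum_{i\in S}\xi_i<1\Big\},\qquad\omega(y,y_0)=g-d+\eta.$$
All other losses are $1$.

If $\theta\notin S$, the expected loss of $y_S$ is $g$, because $\xi_\theta$ has mean $1$ given $U$ and the other $\xi_i$.
If $\theta\in S$, by symmetry it is $\E[\bar\xi\,\mathbf 1\{\bar\xi<1\}]=g-d$.
In particular all losses lie in $[0,1]$, and the constant decision $y_0$ has deviation $\eta$.
For a weighted sum of at most $k$ models the least expected loss is $g-d$, and only decisions of the form $y_S$ attain it.
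So each $q\in Q_k$ chooses a list $S$, and $D(q)\ge d(1-P)$ with $P$ as in (\ref{converse}).

Take $\Gamma=e^{nr'}$ in (\ref{converse}), where $I<r'<r$.
Under $p_\theta$ the variable $\ln(p_\theta/\mu)=\ln\xi_\theta$ has mean $I$, and its distribution depends neither on $\theta$ nor on $m$.
The first term of (\ref{converse}) tends to zero by the law of large numbers, and the second because $r'<r$.
Thus $\liminf\Delta\ge d-\eta$. Let $\eta\to0$, take the supremum over pairs with $I<r$, and use the continuity of $\Psi_k$.
\end{proof}

For $k=1$ the limit is explicit. Put $a=\E[\xi\,\mathbf 1\{\xi>1\}]$ and $b=\Pr\{\xi>1\}$, so that $\frac12\E|\xi-1|=a-b$.
The log-sum inequality, which is an equality for two-valued $\xi$, gives
$$\Psi_1(r)=\max\Big\{a-b\ :\ a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\le r\Big\}.$$
This is the inverse of the optimal refinement of Pinsker's inequality \cite{FHT}.
It does not exceed $\sqrt{r/2}$ and is equivalent to $\sqrt{r/2}$ as $r\to0$.
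So a suitable randomized choice of a single model costs at most $\sqrt{(\ln m)/(2n+2)}$, and the constant in this bound cannot be reduced.

\section{Conclusion}
We have studied strategies that use a supervised sample of length $n$ to choose and weight $k$ out of $m$ models,
and then decide optimally for the weighted sum.

For short samples the conclusion of \cite{SV17} that all models are needed cannot be substantially weakened.
With $n$ fixed, the worst-case price vanishes only when almost all models are kept.
With $k\ll m^{1/(n+1)}$ every such strategy may be almost always wrong on some model, although a constant decision is almost always right.
For longer samples a small part of the models is enough to match any strategy, on all models at once, up to the error of Theorem \ref{main}.
No way of choosing and weighting the models improves this guarantee by more than a constant factor.

Three cases are not settled here.
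The order of $\Delta$ for $k>m/2$ is not determined uniformly in $n$.
For fixed $n\ge2$ the exact limit for $k$ between $m^{1/(n+1)}$ and $\sqrt m$ is not found.
The lower bound of Theorem \ref{limit} uses a specially built loss function,
so in that range the price for the probability of error is obtained only up to constant factors.

\end{document}
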